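# HOW MUCH DEPENDENCE CAN HIDE FROM THE LOW-RANK PROJECTIONS OF A MATRIX-VALUED RANDOM OBJECT?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trace correlation measures the dependence of a random matrix $X$ on a response $Y$ by averaging over all projections $\mathrm{tr}(B^{\mathrm T}X)$, whereas models for matrix data usually restrict $B$ to have low rank. We ask how large trace correlation can be when every projection of rank at most $r$ is independent of $Y$. For $p\times q$ matrices with $r<\min(p,q)$, the supremum is $\exp\{-r\log r+O(r)\}$, uniformly in $p$ and $q$ and without moment conditions. The same rate holds for squared distance correlation under finite second moments. It also holds for the population normalized trace correlation, if $Y$ is categorical and $X$ satisfies a centering condition that covers all symmetric laws. The upper bound extends to kernel trace correlation with any scale mixture of Gaussian kernels. By contrast, if we require only that every set of $r$ entries be independent of $Y$, trace correlation can approach one half in large matrices. Our constants are absolute but large, so the upper bounds are informative only for large $r$.

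*Key words and phrases:* Cramér–Wold theorem, distance correlation, low-rank projection, matrix Bessel function, trace correlation.

## 1. Introduction

Matrix-valued observations are commonly analyzed through projections of low rank. Examples include regularized trace regression (Zhou and Li, 2014), recovery from rank-one measurements (Cai and Zhang, 2015), and projection-based estimation (Virta et al., 2025). The trace correlation of Zhao and Zhu (preprint) uses projections of every rank, yet in their simulations it closely tracks the accuracy of low-rank trace regression. It is natural to ask what the projections of high rank contribute.

An elementary example shows that they cannot simply be dropped. Let $X$ be a uniformly distributed $28\times28$ orthogonal matrix and let $Y=\det X$. The label is a function of the matrix. Nevertheless, $\mathrm{tr}(B^{\mathrm T}X)$ is independent of $Y$ for every singular $B$, because a reflection in a null vector of $B$ changes the label and preserves the projection. We ask how strong such hidden dependence can be, as measured by trace correlation.

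Earlier work on restricted families of projections concerns identification. All projections together determine a law (Cramér and Wold, 1936), and finitely many suffice among elliptical laws (Fraiman et al., 2023). The closest result is that of Cuesta-Albertos et al. (2007), who showed that directions lying in the zero set of a nonzero homogeneous polynomial do not determine a general law. This applies to matrices of deficient rank, but does not bound what is lost. In another direction, Zhu et al. (2020) showed that distance covariance mainly reflects componentwise covariances in high dimensions, under distributional conditions. We know of no earlier dimension-free bound on dependence that is invisible to low-rank projections.

We show that the largest trace correlation hidden from rank $r<\min(p,q)$ is $1/r!$, up to a factor $\exp\{O(r)\}$. Consequently, as $\delta\to0$, a trace correlation of at least $\delta$ is always witnessed by a dependent projection of rank at most

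$$\{1+o(1)\}\frac{\log(1/\delta)}{\log\log(1/\delta)},$$

whatever the dimensions, and the leading constant cannot be improved.

This bound alone says little about testing, because the test statistic is divided by a standard deviation that can vanish as the dimensions grow. We therefore prove the factorial bound after normalization as well. This requires a centering condition for trace correlation, and only second moments for distance correlation (Székely et al., 2007).

The rate is related to the very fast normal approximation for traces of random orthogonal and unitary matrices (Johansson, 1997), for which Courteaut et al. (2022) obtained factorial rates. We need arbitrary linear functions of an orthogonal matrix, to which their determinant formulas do not apply. We use instead Stein's differential equation for the normal characteristic function, together with the Bessel functions of Herz (1955).

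Section 2 states the main results, and Section 3 gives two examples. Section 4 treats kernels, and Section 5 discusses limitations. The proofs follow in the Supplementary Material.

## 2. The Hidden Dependence

### 2.1 The rationale

Write $\langle A,B\rangle=\mathrm{tr}(A^{\mathrm T}B)$ and $\|A\|^2=\langle A,A\rangle$. Let $X\in\mathbb R^{p\times q}$ be nonconstant, let $Y$ be any random element, and let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent copies of $(X,Y)$. Denote the law of $X$ by $P$, and its conditional law given $Y=y$ by $P_y$. Define

$$d(x,x')=\arccos\frac{1+\langle x,x'\rangle}{(1+\|x\|^2)^{1/2}(1+\|x'\|^2)^{1/2}},$$

$$T_1=\iint d\;dP\,dP,\qquad T_2=E\iint d\;dP_Y\,dP_Y .$$

The trace correlation is $\mathrm T(X\mid Y)=1-T_2/T_1\in[0,1]$.

For $r\ge1$, we call $X$ *rank-$r$ independent* of $Y$ if $\langle B,X\rangle$ is independent of $Y$ whenever $\mathrm{rank}(B)\le r$. For $r\ge\min(p,q)$ this is ordinary independence. We call a finite signed measure $\nu$ *$r$-hidden* if $\int\exp(i\langle B,x\rangle)\nu(dx)=0$ for all such $B$. Under rank-$r$ independence, $\nu_y=P_y-P$ is $r$-hidden for almost every $y$. This follows by using a countable dense set of matrices $B$, and then continuity.

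An $r$-hidden measure annihilates every integrable function of a sketch $xV$, where $V$ has $r$ columns. We therefore seek functions of a Gaussian sketch whose averages approximate functions of the whole matrix. The obvious choice is too crude: for a rank-one matrix $A$,

$$E\exp\{-\|AV\|^2/(2r)\}=(1+\|A\|^2/r)^{-r/2},$$

which differs from $\exp(-\|A\|^2/2)$ at order $1/r$. A matrix Bessel function of the sketch reduces the error to a factorial one.

To state the consequence, call $f$ *admissible* if

$$f(x)=g(x)\int(\|x-M_\theta\|^2+c_\theta)^{-s}\lambda(d\theta).$$

Here $g$ is a polynomial of degree at most two, $0<s\le2$, $\lambda$ is a positive $\sigma$-finite measure, and $c_\theta>0$ almost everywhere. We set $0\cdot\infty=0$.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Put $\varepsilon_r=C_0^r/r!$. If $\nu$ is $r$-hidden, and $f$ is admissible and $|\nu|$-integrable, then*

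$$\Big|\int f\,d\nu\Big|\le\varepsilon_r\int|f|\,d|\nu|. \tag{2.1}$$

*The inequality also holds for $f(x)=1-\exp(-\tau\|x-M\|^2)$, for all $\tau>0$ and $M\in\mathbb R^{p\times q}$.*

The error in (2.1) is relative, which is what allows us to control ratios.

### 2.2 The factorial law

Let $\mathrm T_r^*(p,q)$ be the supremum of $\mathrm T(X\mid Y)$ over all rank-$r$ independent pairs. Put $\eta_r=\pi^{-1}(r+2)^{-(r+3)}$.

**Theorem 1.** *For $1\le r<\min(p,q)$,*

$$\eta_r\le\mathrm T_r^*(p,q)\le2\varepsilon_r .$$

*In particular, $\log\mathrm T_r^*(p,q)=-r\log r+O(r)$, uniformly in $p$ and $q$.*

Inverting these two bounds gives the rank displayed in Section 1.

### 2.3 The normalized correlations

For a symmetric kernel $K$, define

$$K^c(x,x')=K(x,x')-EK(x,X_2)-EK(X_1,x')+EK(X_1,X_2).$$

Write $\|\cdot\|_2$ for the root mean square when the arguments are independent copies. Put

$$\sigma=\|d^c\|_2,\qquad m(Y_1,Y_2)=E\{d^c(X_1,X_2)\mid Y_1,Y_2\}.$$

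If $Y$ has a fixed number $H$ of classes, the normalized statistic of Zhao and Zhu, divided by the sample size, converges in probability to

$$\mathrm T_N(X\mid Y)=(T_1-T_2)/\{(2H)^{1/2}\sigma\}.$$

Because $\sigma/T_1$ can be arbitrarily small, Theorem 1 does not bound this quantity.

Trace correlation depends on the choice of origin. We measure how central the origin is by $\gamma=\mathrm{pr}(\langle X_1,X_2\rangle\le0)$. If $X$ and $-X$ have the same law, then $\gamma\ge1/2$.

**Theorem 2.** *Suppose $X$ is rank-$r$ independent of $Y$, and $\gamma>0$. Then $\|m\|_2\le18\varepsilon_r\sigma/\gamma$. If $Y$ has finitely many classes, then*

$$\mathrm T_N(X\mid Y)\le13\varepsilon_r/\gamma .$$

*For every $r<\min(p,q)$, there is such a pair with $H=2$, $\gamma\ge1/2$ and $\mathrm T_N(X\mid Y)\ge\eta_r$.*

The bound does not depend on the number of classes or on their probabilities.

For a random vector $Y$, let $\rho_X$ and $\rho_Y$ be the Euclidean distances on the two sample spaces. The squared distance correlation can be written (Lyons, 2013) as

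$$\mathrm{dCor}^2(X,Y)=\frac{E\{\rho_X^c(X_1,X_2)\rho_Y^c(Y_1,Y_2)\}}{\|\rho_X^c\|_2\|\rho_Y^c\|_2}.$$

Its translation invariance lets us remove the centering condition.

**Theorem 3.** *Suppose $X$ and the random vector $Y$ are nonconstant and have finite second moments. If $X$ is rank-$r$ independent of $Y$, then*

$$\mathrm{dCor}^2(X,Y)\le216\varepsilon_r.$$

*For every $r<\min(p,q)$, there is such a pair with $\mathrm{dCor}^2(X,Y)\ge\eta_r$.*

## 3. Two Examples

**Example 1.** Let $O$ be uniform on the orthogonal group of order $r+1$. Pad $O$ with zeros to obtain $X\in\mathbb R^{p\times q}$, and put $Y=\det O$. This single pair gives the lower bounds in Theorems 1–3. Its Bayes error is zero, although all three correlations decay factorially in $r$.

**Example 2.** Zhao and Zhu also restrict an image by occluding its pixels. This suggests replacing projections of rank $r$ with sets of $r$ entries. The answer then changes completely.

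**Proposition 2.** *For every $r$ and $\delta>0$, and all sufficiently large $pq$, there are $X\in\mathbb R^{p\times q}$ and a binary $Y$ such that every set of $r$ entries of $X$ is jointly independent of $Y$, while $\mathrm T(X\mid Y)\ge1/2-\delta$.*

In the construction, the image is usually blank in one class and usually has one bright pixel in the other. Rare images with more bright pixels equalize all the marginals of order $r$. This mechanism is known from approximate inclusion–exclusion (Linial and Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016).

## 4. Detecting Hidden Dependence with Kernels

Kernel trace correlation replaces the inner products in $d$ with a kernel $K$, and was introduced to detect a wider range of dependence. Consider

$$K(x,x')=\int_0^\infty\exp(-\tau\|x-x'\|^2)\mu(d\tau), \tag{4.1}$$

where $\mu$ is a finite, nonzero, positive measure on $(0,\infty)$. This covers the Gaussian, Laplacian and inverse multiquadric kernels at every bandwidth.

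**Proposition 3.** *If $X$ is rank-$r$ independent of $Y$, the kernel trace correlation is at most $2\varepsilon_r$ for every kernel of the form (4.1).*

## 5. Discussion

Although trace correlation averages over projections of all ranks, it can be appreciably positive only if some projection of modest rank depends on the response. Example 1 shows the other side of this fact: a very small value, even after normalization, does not rule out perfect prediction.

Three limitations remain. First, our proof gives a very large $C_0$, and so no useful numerical bound for images of size $28\times28$. The best exponential factor is open. Second, we do not know whether $\gamma$ can be removed from Theorem 2. Third, our results concern population quantities, and we make no claim about finite-sample power.

## Supplementary Material

Throughout, $C$ denotes an absolute constant that may change between occurrences.

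### S1. Two lemmas on Bessel functions

For $N\ge k$, let $U$ consist of the first $k$ columns of a uniform orthogonal matrix of order $N$. For $M\in\mathbb R^{N\times k}$,

$$E\exp(i\langle U,M\rangle)=h_N(M^{\mathrm T}M),\qquad h_N(W)={}_0F_1(N/2;-W/4).$$

The function $h_N$ is entire on the symmetric $k\times k$ matrices and invariant under orthogonal conjugation (Herz, 1955; Muirhead, 1982, Chapter 7).

By Takagi's factorization, every complex symmetric $W$ equals $M^{\mathrm T}M$ with $\|M\|_{\rm op}^2=\|W\|_{\rm op}$. Hence $|h_N(W)|\le\exp(k\|W\|_{\rm op}^{1/2})$. Cauchy's estimates give the same order of growth for its derivatives, which justifies the Gaussian and Wishart integrations below. Define

$$\chi(W)=h_k(W)+2\,\frac{d}{dt}h_k(W+tI)\Big|_{t=0}.$$

**Lemma 1.** *For positive semidefinite $W$ of order $k$,*

$$\chi(W)=\frac{2(-1)^k}{k!\,(k+2)!}\det(W)\,h_{k+4}(W).$$

*Proof.* Let $W$ be Wishart with $k$ degrees of freedom and scale $\Sigma\succ0$. Its density is proportional to $(\det W)^{-1/2}\exp\{-\mathrm{tr}(\Sigma^{-1}W)/2\}$. By uniqueness of Laplace transforms and continuity, it suffices to show that the two sides, multiplied by $\det W$, have equal means for every $\Sigma$. By invariance, take $\Sigma=S^2=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ with $S$ diagonal.

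Under the Wishart law with $N$ degrees of freedom, the defining integral shows that $h_N$ has mean $e^{-\mathrm{tr}\Sigma/2}$. Weighting by $(\det W)^2$ adds four degrees of freedom, and $E(\det W)^2=(\det\Sigma)^2\prod_{j\le k}j(j+2)$. Therefore

$$E\{(\det W)^2h_{k+4}(W)\}=\tfrac12k!\,(k+2)!\,(\det\Sigma)^2e^{-\mathrm{tr}\Sigma/2}. \tag{S.1}$$

For the left side, integrate by parts along lines parallel to $I$. There is no boundary term, since $(\det W)^{1/2}$ vanishes on the boundary of the cone. This gives

$$E\{\det(W)\chi(W)\}=E\Big[h_k(W)\Big\{(1+\mathrm{tr}\,\Sigma^{-1})\det W-\sum_{|J|=k-1}\det W_{JJ}\Big\}\Big]. \tag{S.2}$$

Write $W=SG^{\mathrm T}GS$, with $G$ a square standard Gaussian matrix, and let $\lambda_J=\prod_{j\in J}\lambda_j$. Rotational invariance, the Cauchy–Binet formula and a Gaussian shift yield

$$E\{h_k(W)\det W_{JJ}\}=E\{e^{i\langle S,G\rangle}\det W_{JJ}\}
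=e^{-\mathrm{tr}\Sigma/2}\lambda_J\sum_{|J'|=|J|}E\{\det(G+iS)_{J'J}\}^2 .$$

Expand each determinant according to the set $K\subset J\cap J'$ of diagonal entries taken from $iS$. Distinct minors of $G$ are orthogonal, and a minor of order $j$ has second moment $j!$. For $|J|\in\{k-1,k\}$, the last sum thus equals $\sum_{K\subset J}\alpha_K$, where

$$\alpha_K=(-1)^{|K|}(k-|K|)!\,\lambda_K .$$

It follows that (S.2) equals

$$e^{-\mathrm{tr}\Sigma/2}\det\Sigma\,\Big(\sum_K\alpha_K+\sum_j\lambda_j^{-1}\sum_{K\ni j}\alpha_K\Big).$$

Each proper subset $K'$ arises as $K\setminus\{j\}$ in $k-|K'|$ ways, so the double sum is $-\sum_{|K'|<k}\alpha_{K'}$. Hence (S.2) equals $(-1)^k(\det\Sigma)^2e^{-\mathrm{tr}\Sigma/2}$. Comparison with (S.1) proves the lemma. ∎

**Lemma 2.** *There is an absolute constant $N_0\ge7$ such that, if $N\ge\max(k,N_0)$ and $W$ has eigenvalues $w_1,\dots,w_k\ge0$, then*

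$$|h_N(W)|\le C^N\prod_j(1+w_j/N)^{-4}.$$

*Proof.* Pad the eigenvalues with zeros and order them as $w_1\ge\dots\ge w_N$. Then $h_N(W)=E\exp(i\sum_jw_j^{1/2}O_{jj})$, with $O$ uniform orthogonal of order $N$.

Fix $b=512$ and $N_0=8b+4$. Put $L=\lfloor N/(4b)\rfloor$ and $\ell=Lb$, so that $N/8\le\ell\le N/4$. Divide $\{1,\dots,\ell\}$ into consecutive blocks $J_1,\dots,J_L$ of size $b$. Write $O_l=O_{J_lJ_l}$ and $S_l=\mathrm{diag}(w_j^{1/2}:j\in J_l)$.

Multiplying $O$ on the left by independent uniform orthogonal matrices on these blocks preserves its law. Averaging over them first gives

$$|h_N(W)|\le E\prod_lf_l(O_l),\qquad f_l(Z)=|E_U\exp\{i\,\mathrm{tr}(S_lUZ)\}|, \tag{S.3}$$

where $U$ is now uniform orthogonal of order $b$.

*Step 1: comparison with Gaussian blocks.* Condition on the first $(l-1)b$ columns of $O$. Let $R_l^2$, with $R_l\succeq0$, be the $J_l\times J_l$ block of the projection onto their orthogonal complement. Then $O_l$ has the conditional law of $R_lZ$, where $Z$ is the $b\times b$ corner of a uniform orthogonal matrix of order $n=N-(l-1)b$.

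On $\|Z\|_{\rm op}<1$, this corner has density (Eaton, 1989, Chapter 7)

$$\pi^{-b^2/2}\prod_{j=0}^{b-1}\frac{\Gamma\{(n-j)/2\}}{\Gamma\{(n-b-j)/2\}}\;\det(I-Z^{\mathrm T}Z)^{(n-2b-1)/2}.$$

Since $n-2b-1\ge N/2$, the density is at most $C\phi(Z)$, where $\phi$ is the density of independent $\mathcal N(0,2/N)$ entries. As $0\prec R_l\preceq I$ almost surely, the conditional density of $O_l$ is at most $C(\det R_l)^{-b}\phi$. Successive conditioning gives

$$E\prod_l\{f_l^2(O_l)(\det R_l)^b\}\le C^N\prod_l\int f_l^2\phi. \tag{S.4}$$

*Step 2: the determinants.* Let $D$ be the Gram matrix of the first $\ell$ rows of $O$, restricted to the last $N-\ell$ columns. Then $R_l^2\succeq D_{J_lJ_l}$, so Fischer's inequality gives $\prod_l(\det R_l)^2\ge\det D$.

Represent these rows as $(GG^{\mathrm T})^{-1/2}G$, with $G$ standard Gaussian of size $\ell\times N$. They are independent of $GG^{\mathrm T}$, and $\det D\,\det(GG^{\mathrm T})$ is a Wishart determinant with $N-\ell$ degrees of freedom. Writing $\zeta_n$ for a chi-squared variable with $n$ degrees of freedom, we obtain

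$$E(\det D)^{-b/2}=\prod_{j=0}^{\ell-1}\frac{E\zeta_{N-\ell-j}^{-b/2}}{E\zeta_{N-j}^{-b/2}}\le\Big\{\frac{(N/4)^{-b/2}}{N^{-b/2}}\Big\}^{\ell}\le C^N .$$

By (S.3), (S.4) and the Cauchy–Schwarz inequality, $|h_N(W)|^2\le C^N\prod_l\int f_l^2\phi$.

*Step 3: the Gaussian integrals.* With $U'$ an independent copy of $U$, both indexed by $J_l$,

$$\int f_l^2\phi=E\exp\{-\|S_l(U-U')\|^2/N\}=E\exp\Big\{-\frac2N\sum_{j\in J_l}w_j(1-U_{jj})\Big\}.$$

Given the preceding columns, the $a$th diagonal entry of $U$ is $\xi$ times a number in $[0,1]$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{b-a+1}$. For $a\le b/2$, the density of $\xi$ on $[0,1]$ is at most $C(1-\xi)^{b/4-1}$. Hence, for $y\ge0$,

$$E\exp[-2y\{1-\max(\xi,0)\}]\le C(1+y)^{-b/4}.$$

Put $y_j=1+w_j/N$. Discard the second half of each block, and condition successively on the columns in the first half. This gives $|h_N(W)|^2\le C^N\prod'y_j^{-b/4}$, where $\prod'$ runs over the first halves. Since the $y_j\ge1$ are nonincreasing,

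$${\prod}'y_j\ge\Big(\prod_{j\le\ell}y_j\Big)^{1/2}\ge\Big(\prod_{j\le N}y_j\Big)^{1/16}.$$

The lemma follows because $b/128=4$. ∎

### S2. Proof of Proposition 1

For a matrix $M$ with $k$ columns, put $\psi(M)=h_k(M^{\mathrm T}M)$.

**Lemma 3.** *Let $k\ge N_0$, and let $V\in\mathbb R^{q\times k}$ be standard Gaussian. For every $A\in\mathbb R^{p\times q}$,*

$$E|\psi(AV)|\le\frac{C^k}{(1+\|A\|^2)^3},\qquad
\big|E\psi(AV)-e^{-\|A\|^2/2}\big|\le\frac{C^k}{k!\,(1+\|A\|^2)^3}.$$

*Proof.* We have $w/(1+w/N)\le N$ and $\prod_j(1+w_j/N)\ge(1+\mathrm{tr}\,W)/N$. Lemma 1, and Lemma 2 with $N=k$ and $N=k+4$, therefore give

$$|h_k(W)|\le C^k(1+\mathrm{tr}\,W)^{-3},\qquad|\chi(W)|\le(C^k/k!)(1+\mathrm{tr}\,W)^{-3}. \tag{S.5}$$

Write $A=tA_0$ with $\|A_0\|=1$. Then $\|A_0V\|^2$ is a convex combination of independent copies of $\zeta_k$. By convexity, and since $E\zeta_k^{-3}\le1$,

$$E(1+t^2\|A_0V\|^2)^{-3}\le E(1+t^2\zeta_k)^{-3}\le2(1+t^2)^{-3}. \tag{S.6}$$

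This proves the first assertion.

For the second, add zero rows so that $p\ge k$. Let $\mathcal L\psi$ be the $p\times p$ matrix with $(a,b)$ entry $\sum_j\partial^2\psi/\partial M_{aj}\partial M_{bj}$. We claim that

$$\mathcal L\psi(M)+\psi(M)I=\chi(M^{\mathrm T}M)\,\Pi \tag{S.7}$$

for an orthogonal projection $\Pi$ depending on $M$. By rotation, assume that only the first $k$ rows of $M$ are nonzero. There are three cases.

1. On such matrices, $\psi(M)=E\exp(i\langle O,M\rangle)$ with $O$ orthogonal of order $k$. Since $OO^{\mathrm T}=I$, the leading $k\times k$ block of $\mathcal L\psi$ is $-\psi I$.
2. An off-diagonal entry with an index above $k$ vanishes, because $\psi$ is even in each row.
3. For $a>k$, setting $M_{aj}=v$ adds $v^2$ to the $(j,j)$ entry of $M^{\mathrm T}M$ and changes nothing else. Thus $(\mathcal L\psi)_{aa}=\chi-\psi$.

This proves (S.7).

Let $\varphi(t)=E\psi(tA_0V)$. Gaussian integration by parts gives

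$$\varphi'(t)=t\,E\,\mathrm{tr}\{A_0A_0^{\mathrm T}\mathcal L\psi(tA_0V)\}.$$

As $0\le\mathrm{tr}(A_0A_0^{\mathrm T}\Pi)\le1$, (S.5)–(S.7) imply

$$|\varphi'(t)+t\varphi(t)|\le(C^k/k!)\,t(1+t^2)^{-3}.$$

Using $\varphi(0)=1$, we obtain

$$|\varphi(t)-e^{-t^2/2}|\le\frac{C^k}{k!}\int_0^{t^2}e^{-(t^2-y)/2}(1+y)^{-3}dy .$$

The integral is at most $C(1+t^2)^{-3}$, because $1+t^2\le(1+y)(1+t^2-y)$. ∎

We now prove Proposition 1. For $r<N_0+2$, it holds once $C_0$ is large enough that $\varepsilon_r\ge1$. Otherwise put $k=r-2$.

For any $V'\in\mathbb R^{q\times r}$, the image of $\nu$ under $x\mapsto xV'$ is zero. Indeed, its Fourier transform vanishes, since $\langle U,xV'\rangle=\langle UV'^{\mathrm T},x\rangle$.

Fix $M$ and $\tau>0$, and put $A=(2\tau)^{1/2}(x-M)$. A monomial $g$ of degree at most two involves at most two columns of $x$. So $g(x)\psi(AV)$ is a function of $xV'$, where $V'$ consists of $V$ and two coordinate vectors. By Lemma 3, it is jointly integrable in $x$ and $V$. Fubini's theorem gives

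$$\int g(x)\,E\psi(AV)\,\nu(dx)=0.$$

By linearity, this holds for every polynomial $g$ of degree at most two. Writing $R=\|x-M\|^2$, Lemma 3 now yields

$$\Big|\int g\,e^{-\tau R}\,d\nu\Big|\le\frac{C^r}{r!}\int|g|(1+\tau R)^{-3}d|\nu|. \tag{S.8}$$

Multiply (S.8) by $\tau^{s-1}e^{-\tau c}/\Gamma(s)$ and integrate over $\tau>0$. Since $e^{-y}\le4(1+y)^{-3}$,

$$\int_0^\infty\frac{\tau^{s-1}e^{-\tau c}}{\Gamma(s)(1+\tau R)^3}d\tau
\le\int_0^\infty\frac{4\tau^{s-1}\,d\tau}{\Gamma(s)\{1+\tau(R+c)\}^3}
=\frac{2\Gamma(3-s)}{(R+c)^s}\le\frac4{(R+c)^s}.$$

This proves (2.1) for integrable functions $g(R+c)^{-s}$. Integrating against $\lambda$ proves it for admissible $f$.

Finally, take $g=R$ in (S.8), integrate over $(0,\tau)$, and use

$$\int_0^\tau R(1+vR)^{-3}dv=\tfrac12\{1-(1+\tau R)^{-2}\}\le1-e^{-\tau R}.$$

This gives the last assertion. ∎

### S3. The upper bound in Theorem 1, and Proposition 3

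We first show that $d(\cdot,x')$ is admissible. Write $\tilde x=(1,x)$, and put

$$e=\tilde x'/\|\tilde x'\|,\qquad z=\langle\tilde x,e\rangle,\qquad g(x)=\|\tilde x\|^2-z^2,\qquad Q_v=\|\tilde x-ve\|^2 .$$

Then $Q_v=(v-z)^2+g(x)$. For $x\ne x'$,

$$\int_{\mathbb R}Q_v^{-1}dv=\pi g^{-1/2},\qquad\int_{-\infty}^0Q_v^{-1}dv=d(x,x')\,g^{-1/2}.$$

Multiplying these, and using $(ab)^{-1}=\int_0^1\{wa+(1-w)b\}^{-2}dw$, gives

$$d(x,x')=\frac{g(x)}\pi\int_{\mathbb R}\int_{-\infty}^0\int_0^1\{wQ_v+(1-w)Q_{v'}\}^{-2}dw\,dv'\,dv .$$

Both sides vanish at $x=x'$. The expression in braces has the form $\|x-M\|^2+c$ with $c\ge w(1-w)(v-v')^2$. Thus $d(\cdot,x')$ is admissible.

Since $|\nu_y|\le P_y+P$, Proposition 1 gives

$$T_1-T_2=-E\iint d(x,x')\nu_Y(dx)P_Y(dx')\le\varepsilon_r(T_2+T_1)\le2\varepsilon_rT_1. \tag{S.9}$$

This is the upper bound in Theorem 1.

For the kernel (4.1), the distance is $\arccos\kappa$, where $\kappa=\{1+K(x,x')\}/\{1+K(x,x)\}$. As a function of $\|x-x'\|^2$, each power of $\kappa$ is the Laplace transform of a probability measure on $[0,\infty)$. Write

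$$\arcsin y=\sum_j\beta_jy^j,\qquad\text{where }\beta_j\ge0\text{ and }\sum_j\beta_j=\pi/2.$$

Then $\arccos\kappa=\sum_j\beta_j(1-\kappa^j)$ is a positive mixture of the functions $1-\exp(-\tau\|x-x'\|^2)$. It therefore satisfies (2.1), and (S.9) proves Proposition 3. ∎

### S4. The upper bounds in Theorem 2

Put $a=\|x\|^2$, $u=(1+a)^{-1/2}$ and $t=\langle x,x'\rangle$. Primes and subscripts on $a$ and $u$ refer to the corresponding matrices. Split $\pi/2-d=K_1+K_2$, where

$$K_1=\arcsin(uu'),\qquad K_2=\arcsin\{uu'(1+t)\}-\arcsin(uu').$$

The arcsine series shows that both bounded kernels are positive semidefinite. So are their centered versions, whence $E(K_1^cK_2^c)\ge0$. Therefore

$$\|K_1^c\|_2\le\sigma,\qquad\|K_2^c\|_2\le\sigma .$$

Moreover $-m=m_1+m_2$, where $m_j(y_1,y_2)=\iint K_j\,d\nu_{y_1}d\nu_{y_2}$.

*Step 1: the first kernel.* Define

$$\Delta=K_1(x,x')-K_1(x,x'')-K_1(x_0,x')+K_1(x_0,x'').$$

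Since $\partial\arcsin(uv)/\partial v=(1+a-v^2)^{-1/2}$,

$$\Delta=-\frac{a-a_0}2\int_{u''}^{u'}\int_0^1\{wa+(1-w)a_0+1-v^2\}^{-3/2}dw\,dv .$$

Thus $\Delta$ is admissible as a function of $x$. As $\nu_{y_1}$ has total mass zero, $m_1$ is the integral of $\Delta$ against $\nu_{y_1}(dx)P(dx_0)P_{y_2}(dx')P(dx'')$.

By (2.1), $|m_1|$ is at most $\varepsilon_r$ times a sum of two conditional expectations of $|\Delta|$. At four independent copies of $X$, $\Delta$ is a signed sum of four orthogonal terms, each distributed as $K_1^c$. Jensen's inequality gives

$$\|m_1\|_2\le2\varepsilon_r\|\Delta\|_2\le4\varepsilon_r\sigma .$$

*Step 2: the second kernel.* If $x'=0$, then $K_2=0$. Otherwise put $e_w=u'(1,wx')$, so that $\|e_w\|<1$ for $0\le w<1$. Differentiating $\arcsin\{uu'(1+wt)\}$ in $w$ gives

$$K_2=u't\int_0^1\frac{dw}{(\|\tilde x\|^2-\langle\tilde x,e_w\rangle^2)^{1/2}}
=\frac{u't}\pi\int_0^1\int_{\mathbb R}\frac{dv\,dw}{\|\tilde x-ve_w\|^2+v^2(1-\|e_w\|^2)} .$$

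Thus $K_2(\cdot,x')$ is admissible, and

$$|m_2(y_1,y_2)|\le\varepsilon_r\iint|K_2|\,d(P_{y_1}+P)\,d(P_{y_2}+P).$$

By Jensen's inequality, $\|m_2\|_2\le4\varepsilon_r\|K_2\|_2$.

*Step 3: the mean of the second kernel.* Write $K_2(x,x')=\langle F(x),F(x')\rangle$ in a Hilbert space. Put $\bar F=EF(X)$ and $b=EK_2=\|\bar F\|^2$. The covariance operator of $F(X)$ has Hilbert–Schmidt norm $\|K_2^c\|_2\le\sigma$. Hence

$$\mathrm{var}(K_2)=\|K_2^c\|_2^2+2\,\mathrm{var}\langle F(X),\bar F\rangle\le\sigma^2+2b\sigma. \tag{S.10}$$

In particular $\|K_2\|_2\le b+\sigma$, and so

$$\|m\|_2\le4\varepsilon_r(2\sigma+b). \tag{S.11}$$

Neither (S.10) nor (S.11) uses $\gamma$.

The kernel $K_2$ has the sign of $t$, so $\gamma b^2\le\mathrm{var}(K_2)$. With (S.10), this gives $b\le5\sigma/(2\gamma)$. Then (S.11) gives $\|m\|_2\le18\varepsilon_r\sigma/\gamma$.

If $Y$ has class probabilities $p_1,\dots,p_H$, then

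$$T_1-T_2=-\sum_hp_hm(h,h)\le H^{1/2}\|m\|_2 .$$

The bound on $\mathrm T_N$ follows. ∎

### S5. The upper bound in Theorem 3

Apply (S.10) and (S.11) to $\delta X$, rescale, and let $\delta\to0$. We have

$$d(\delta x,\delta x')/\delta\to\|x-x'\|,\qquad
K_2(\delta x,\delta x')/\delta\to(a+a')^{1/2}-\|x-x'\| .$$

Both ratios are bounded in absolute value by $\|x\|+\|x'\|$. By dominated convergence, (S.10) and (S.11) hold with $\rho_X$ in place of $d$, and with

$$K_2=2t/\{(a+a')^{1/2}+\|x-x'\|\}.$$

We use $\sigma$, $m$ and $b$ in this sense below.

Translations of $X$ preserve $\sigma$, $m$ and rank-$r$ independence. We find one for which $b^2\le12\,\mathrm{var}(K_2)$. If $X$ has an atom of mass at least $1/2$, move it to the origin. Then $\gamma\ge3/4$, which suffices.

Otherwise, for $c>0$, let $M_c$ be the unique minimizer of $E(\|X-M\|^2+c)^{1/2}$. Comparison with $M=EX$ and Jensen's inequality give $\|M_c-EX\|^2\le E\|X-EX\|^2$. So $M_c$ is bounded and, by uniqueness, continuous in $c$.

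The continuous function $E\{c/(\|X-M_c\|^2+c)\}$ tends to one as $c\to\infty$. Along a sequence $c\to0$ with $M_c\to M_0$, its upper limit is at most $\mathrm{pr}(X=M_0)<1/2$. Choose $c$ at which it equals $1/2$, and move $M_c$ to the origin. Define

$$\omega=\frac{c^{1/2}\{(a+a')^{1/2}+\|x-x'\|\}}{\{(a+c)(a'+c)\}^{1/2}} .$$

The first-order condition $E\{X(\|X\|^2+c)^{-1/2}\}=0$ gives $E(K_2\omega)=0$.

With $z=c/(a+c)$, we have

$$z(1-z')+z'(1-z)\le\omega^2\le6.$$

Therefore $E\omega^2\ge1/2$, and $(E\omega)^2/E\omega^2\ge E\omega^2/6\ge1/12$. Applying the Cauchy–Schwarz inequality to $bE\omega=E\{(b-K_2)\omega\}$ gives $b^2\le12\,\mathrm{var}(K_2)$, as required.

The end of S4 now applies with $1/12$ in place of $\gamma$, and gives $\|m\|_2\le216\varepsilon_r\sigma$. Finally,

$$E(\rho_X^c\rho_Y^c)=E(m\rho_Y^c)\le216\varepsilon_r\|\rho_X^c\|_2\|\rho_Y^c\|_2 .\qquad∎$$

### S6. The lower bounds in Theorems 1–3

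Consider Example 1, and put $s=r+1$. If $\mathrm{rank}(B)\le r$, its leading $s\times s$ block has a unit null vector $v$. The map $O\mapsto O(I-2vv^{\mathrm T})$ preserves the law of $O$ and the value of $\langle B,X\rangle$, and reverses $Y$. Hence $X$ is rank-$r$ independent of $Y$. By symmetry, $\gamma\ge1/2$.

The moment $E\{\det(O)(\mathrm{tr}\,O)^j\}$ is the multiplicity of the determinant representation in $(\mathbb R^s)^{\otimes j}$. It is nonnegative for all $j$, and at least one for $j=s$.

Given equal labels, $O_1^{\mathrm T}O_2$ has density $1+\det O$ with respect to the uniform law. Therefore

$$T_1-T_2=E\Big\{\det(O)\arcsin\frac{1+\mathrm{tr}\,O}{s+1}\Big\}\ge\beta_j\binom js(s+1)^{-j}\qquad(j\ge s).$$

For odd $j$, we have $\beta_j=\binom{j-1}{(j-1)/2}/(2^{j-1}j)\ge j^{-2}$. Taking the odd $j\in\{s,s+1\}$ gives

$$T_1-T_2\ge(s+1)^{-s-2}=\pi\eta_r.$$

Since $T_1\le\pi$ and $\sigma\le\pi/2$, both $\mathrm T$ and $\mathrm T_N$ are at least $\eta_r$.

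For distance correlation, $\rho_Y^c=-Y_1Y_2$ and $\rho_X=(2s)^{1/2}\{1-\mathrm{tr}(O_1^{\mathrm T}O_2)/s\}^{1/2}$. As $0\le\rho_X\le2s^{1/2}$, we have $\|\rho_X^c\|_2\le s^{1/2}$. For $j\ge1$, the coefficient of $y^j$ in $-(1-y)^{1/2}$ is at least $1/(4j^2)$. Retaining the term $j=s$ gives

$$\mathrm{dCor}^2(X,Y)\ge2^{1/2}s^{-s-2}/4\ge\eta_r .\qquad∎$$

### S7. Proof of Proposition 2

For an integer $L\ge2$, take the nodes $(k_0,\dots,k_{r+1})=(0,1,L,\dots,L^r)$. The divided-difference weights $c_i=\prod_{j\ne i}(k_i-k_j)^{-1}$ annihilate all polynomials of degree at most $r$. As $L\to\infty$, we have $c_1/c_0\to-1$, and $c_i/c_0\to0$ for $i\ge2$.

Normalize the positive and negative parts of the weights $c_i/c_0$ to obtain probability laws $\mu_0$ and $\mu_1$. They have the same first $r$ moments, and they concentrate at $0$ and $1$, respectively, as $L\to\infty$.

Let $\mathrm{pr}(Y=1)=\theta$ and $pq\ge L^r$. Draw an integer from $\mu_Y$, and choose that many entries of $X$ uniformly at random. Set them equal to $L$, and set the others to zero.

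The probability that $j\le r$ specified entries are all nonzero is the mean of a polynomial of degree $j$ in this integer. It is therefore the same in both classes. By inclusion–exclusion, every set of $r$ entries is independent of $Y$.

Let $L\to\infty$. Outside an event of vanishing probability, $d$ equals zero when both labels are zero, and tends to $\pi/2$ otherwise. Hence $T_2\to\theta\pi/2$ and $T_1\to\theta(2-\theta)\pi/2$, uniformly over $pq\ge L^r$. Thus $\mathrm T(X\mid Y)\to1-1/(2-\theta)$, which exceeds $1/2-\delta$ for small $\theta$. ∎

## References

Bogdanov, A., Y. Ishai, E. Viola, and C. Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. In *Advances in Cryptology – CRYPTO 2016*. Springer.

Cai, T. T. and A. Zhang (2015). ROP: Matrix recovery via rank-one projections. *The Annals of Statistics 43*, 102–138.

Courteaut, K., K. Johansson, and G. Lambert (2022). From Berry–Esseen to super-exponential. arXiv:2204.03282.

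Cramér, H. and H. Wold (1936). Some theorems on distribution functions. *Journal of the London Mathematical Society 11*, 290–294.

Cuesta-Albertos, J. A., R. Fraiman, and T. Ransford (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability 20*, 201–209.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.

Fraiman, R., L. Moreno, and T. Ransford (2023). A Cramér–Wold theorem for elliptical distributions. arXiv:2206.13612.

Herz, C. S. (1955). Bessel functions of matrix argument. *Annals of Mathematics 61*, 474–523.

Johansson, K. (1997). On random matrices from the compact classical groups. *Annals of Mathematics 145*, 519–545.

Linial, N. and N. Nisan (1990). Approximate inclusion–exclusion. *Combinatorica 10*, 349–365.

Lyons, R. (2013). Distance covariance in metric spaces. *The Annals of Probability 41*, 3284–3305.

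Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Székely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *The Annals of Statistics 35*, 2769–2794.

Virta, J., S. Nagy, and K. Nordhausen (2025). Projection-based estimators for matrix/tensor-valued data. *Scandinavian Journal of Statistics*, doi:10.1111/sjos.70021.

Zhao, D. and L. Zhu (preprint). Detect complete dependence via trace correlation in the presence of matrix-valued random objects. *Statistica Sinica*, doi:10.5705/ss.202023.0154.

Zhou, H. and L. Li (2014). Regularized matrix regression. *Journal of the Royal Statistical Society, Series B 76*, 463–483.

Zhu, C., X. Zhang, S. Yao, and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. *The Annals of Statistics 48*, 3366–3394.
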